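# A Leave-One-Out Proof of the Learning Rates for Kernel Ridge Regression with Offset

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ridge regression (KRR) is often run with a constant offset that is left out of the penalty. Wang, Guo and Wu obtained learning rates for this algorithm under a source condition on the centered kernel, by comparing it with an auxiliary estimator that has no offset. In this paper we give a short, self-contained proof of their theorem. We adjoin the test point to the sample and read the prediction error from one row of a matrix built from the centered kernel matrix. By symmetry it then suffices to bound one Euclidean norm and one trace. The same argument covers every source exponent $0<r\le 1$, and it uses no concentration inequality and no earlier error bound for KRR. It also controls the mean squared error and improves the rate for $r<\frac12$.

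**Keywords:** Kernel ridge regression; offset; centered kernels; leave-one-out; learning rates.

## 1 Introduction

Kernel ridge regression is a basic method of nonparametric regression, and its learning rates are well understood when the whole fitted function is penalized [2, 7, 9]. In practice an unpenalized constant, the offset, is often added to the model. The estimator then depends on a kernel centered at the sample itself, and the standard error bounds no longer apply directly.

Wang, Guo and Wu [12, Theorem 2.2] showed that the usual rates survive. They compare the algorithm with KRR without offset for the population-centered kernel, and they analyze the difference separately for source exponents $r\ge\frac12$ and $r<\frac12$. Their proof also draws on eigenvalue interlacing, a tail bound for empirical integral operators, the error bound for KRR without offset in [7], and an RKHS norm estimate from [3]. More general unpenalized terms have been studied since. Takhanov and Assylbekov [11] bound a similar difference between two estimators, and Bing and Wang [1] bound the in-sample risk.

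Our main tool is leave-one-out analysis. The identity behind it is classical for smoothing splines [4] and kriging [5]. Zhang [13] and Sun and Wu [10] used leave-one-out arguments to obtain capacity independent rates for KRR without offset. The closest method to ours is that of Mourtada and Rosasco [8]. From them we take the idea of combining exchangeability with a deterministic leverage bound and Jensen's inequality, in place of concentration. Their theorem has no offset and assumes that the target lies in the hypothesis space. As they point out, its bias term is also too large for the smoother targets, those with $r>\frac12$ in our notation.

This paper makes two contributions. (i) We carry out the leave-one-out argument on the centered kernel matrix, so that the offset needs no separate analysis and no auxiliary estimator. (ii) We bound the bias for all $0<r\le1$ by one second moment calculation, whether or not the target lies in the hypothesis space. Together these prove the theorem of [12] in full, with an explicit constant. No result from the papers above is assumed.

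Section 2 describes the algorithm and states the theorem. Section 3 contains the linear algebra, and Section 4 the error analysis. Section 5 gives some closing comments.

## 2 Kernel ridge regression with offset

Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y|x]$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $K$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H_K$ and $\kappa^2=\sup_xK(x,x)<\infty$. Any Mercer kernel on a compact metric space qualifies. Put $K_x=K(x,\cdot)$.

Given an i.i.d. sample $D=\{(x_i,y_i)\}_{i=1}^N$ from $\rho$ and $\lambda>0$, KRR with offset is

$$
(f_{D,\lambda},b_{D,\lambda})=\arg\min_{f\in\mathcal H_K,\ b\in\mathbb R}\Big\{\frac1N\sum_{i=1}^N(f(x_i)+b-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}
$$

With $\hat\mu=\frac1N\sum_{i=1}^NK_{x_i}$ and $\mu=\mathbb E[K_x]$, the empirical and population centered kernels are

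$$
\hat K(x,x')=\langle K_x-\hat\mu,K_{x'}-\hat\mu\rangle_K,\qquad \bar K(x,x')=\langle K_x-\mu,K_{x'}-\mu\rangle_K.
$$

Let $(\hat f_{D,\lambda},\hat b_{D,\lambda})$ solve (1) with $\hat K$ in place of $K$. Throughout, $g$ denotes either of the fitted functions $f_{D,\lambda}+b_{D,\lambda}$ and $\hat f_{D,\lambda}+\hat b_{D,\lambda}$. We use only their normal equations.

**Proposition 2.1.** *The residuals $a_i=y_i-g(x_i)$ satisfy*

$$
\sum_{i=1}^Na_i=0\qquad\text{and}\qquad g=\frac1{N\lambda}\sum_{i=1}^Na_iK_{x_i}+c\quad\text{for some }c\in\mathbb R.\tag{2}
$$

*Proof.* For (1), set the derivatives in $b$ and $f$ to zero. For the centered scheme, the same step gives (2) with $\hat K_{x_i}$ in place of $K_{x_i}$. Since $\sum_ia_i=0$, the function $\sum_ia_i\hat K_{x_i}(x)=\langle\sum_ia_iK_{x_i},K_x-\hat\mu\rangle_K$ differs from $\sum_ia_iK_{x_i}(x)$ by a constant. □

Let $L_Kf=\mathbb E[f(x)K_x]$ be the integral operator of $K$, and define $L_{\bar K}$ in the same way. The operator $L_K$ is positive and of trace class on both $L^2_{\rho_X}$ and $\mathcal H_K$, with the same nonzero eigenvalues. The assumptions of [12] are the source condition

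$$
\bar f_\rho:=f_\rho-\mathbb E[y]=L_{\bar K}^r\bar h_\rho\qquad\text{for some }\bar h_\rho\in L^2_{\rho_X},\tag{3}
$$

and the capacity condition, with a constant $C_0\ge1$,

$$
\mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)\le C_0\lambda^{-s}\qquad\text{for }\lambda>0.\tag{4}
$$

Parts (i) and (ii) of the following theorem are Theorem 2.2 of [12].

**Theorem 2.2.** *Suppose that $|y|\le M$ almost surely and that (3) holds with $0<r\le1$. For any $N\ge1$ and $\lambda>0$, put $\beta=1+\frac1N+\frac{4\kappa^2}{N\lambda}$. Then*

$$
\mathbb E\|g-f_\rho\|_\rho^2\le\beta^2\Big(1+\frac{\kappa}{\sqrt{N\lambda}}\Big)^2\|\bar h_\rho\|_\rho^2\,\lambda^{2r}+\beta M^2\,\frac{1+\mathcal N(\lambda)}{N+1}.\tag{5}
$$

*Suppose also that (4) holds with $0<s<1$, and let $C^*=(2+4\kappa^2)\big((1+\kappa)\|\bar h_\rho\|_\rho+M\sqrt{C_0}\big)$.*

*(i) For $\frac12\le r\le1$ and $\lambda=N^{-\frac1{2r+s}}$, we have $\mathbb E\|g-f_\rho\|_\rho\le C^*N^{-\frac r{2r+s}}$.*

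*(ii) For $0<r<\frac12$ and $\lambda=N^{-\frac1{1+s}}$, we have $\mathbb E\|g-f_\rho\|_\rho\le C^*N^{-\frac r{1+s}}$.*

**Remark.** The exponent in (i) is the minimax exponent of [2]. Our proof gives the bound $C^*N^{-r/\theta}$ for $\lambda=N^{-1/\theta}$ and every $\theta\ge\max\{1,2r+s\}$. For $r<\frac12$ the smallest such $\theta$ improves on (ii). In particular, the rate in (i) holds whenever $2r+s\ge1$. Without offset, this rate is known for $2r+s>1$ [6].

## 3 The centered kernel matrix of an enlarged sample

This section is deterministic. Fix a test point $x_0\in X$, set

$$
n=N+1,\qquad t=N\lambda,
$$

and index vectors in $\mathbb R^n$ by $0,1,\dots,N$. The sampling operator $S:\mathcal H_K\to\mathbb R^n$ is $Sf=(f(x_i))_{i=0}^N$, with adjoint $S^*\mathbf a=\sum_{i=0}^Na_iK_{x_i}$. Let $\mathbf 1$ be the vector of ones and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$ the centering projection. Define

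$$
T=\Pi S,\qquad G=TT^*,\qquad R=t(G+tI)^{-1}\Pi .
$$

Thus $G$ is the centered kernel matrix of $x_0,\dots,x_N$. Since $G\succeq0$ and $G\Pi=\Pi G=G$, the matrix $R$ is symmetric and $0\preceq R\preceq I$.

We use two elementary facts, each of them twice. First, for $\mathbf a\in\mathbb R^n$, $w\in\mathcal H_K$ and $c\in\mathbb R$,

$$
R\big(\mathbf a+t^{-1}Sw+c\mathbf 1\big)=\Pi\mathbf a+(G+tI)^{-1}T(w-T^*\mathbf a).\tag{6}
$$

Indeed, multiplying either side by $G+tI$ gives $t\Pi\mathbf a+Tw$. Second, for a bounded positive operator $A$ and a vector $p\ne0$,

$$
\langle(A+tI)^{-1}p,p\rangle\ge\frac{\|p\|^4}{\langle Ap,p\rangle+t\|p\|^2}.\tag{7}
$$

This is the Cauchy–Schwarz inequality for $(A+tI)^{1/2}p$ and $(A+tI)^{-1/2}p$.

The first assertion below is the leave-one-out identity of [4, 5] in our setting.

**Lemma 3.1.** *Let $\mathbf v=(g(x_0),y_1,\dots,y_N)^\top$. Then $(R\mathbf v)_0=0$. Moreover, $R_{00}\ge1/\beta$.*

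*Proof.* Take $\mathbf a=(0,a_1,\dots,a_N)^\top$ with the residuals of Proposition 2.1, and $w=S^*\mathbf a$. By (2) we have $\mathbf v=\mathbf a+t^{-1}Sw+c\mathbf 1$ and $\Pi\mathbf a=\mathbf a$, so that $w=T^*\mathbf a$. Hence (6) gives $R\mathbf v=\mathbf a$, whose entry with index $0$ vanishes.

Next let $p=\Pi(1,0,\dots,0)^\top$. Then $\|p\|_2^2=N/n$ and $T^*p=\frac1n\sum_{i=1}^N(K_{x_0}-K_{x_i})$, so $\|T^*p\|_K\le2\kappa\|p\|_2^2$. By (7),

$$
R_{00}=t\langle(G+tI)^{-1}p,p\rangle\ge\frac{t\|p\|_2^4}{4\kappa^2\|p\|_2^4+t\|p\|_2^2}=\frac1{4\kappa^2/t+n/N}=\frac1\beta.\qquad\square
$$

Since $R_{00}>0$, the equation $(R\mathbf v)_0=0$ determines $g(x_0)$. The two fitted functions therefore coincide, as was shown in [12, Proposition 2.1].

## 4 Error analysis

Now let $x_0$ be drawn from $\rho_X$ independently of $D$, and put $\mathbf f=(f_\rho(x_i))_{i=0}^N$. The bias will be controlled by $\|R\mathbf f\|_2$ and the variance by $\operatorname{Tr}(I-R)$.

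### 4.1 Bounding the bias

As in Smale and Zhou [9], we use the population normal equation to produce a sum of independent centered vectors.

**Lemma 4.1.** *If (3) holds with $0<r\le1$, then*

$$
\Big(\frac1n\,\mathbb E\|R\mathbf f\|_2^2\Big)^{1/2}\le\Big(1+\frac\kappa{\sqrt t}\Big)\lambda^r\|\bar h_\rho\|_\rho .
$$

*Proof.* Let $\tau=t/n\le\lambda$ and $u=\tau(L_{\bar K}+\tau I)^{-1}\bar f_\rho\in L^2_{\rho_X}$. Since $\sigma^r\tau^{1-r}\le\sigma+\tau$ for all $\sigma\ge0$, the spectral theorem and (3) give

$$
\|u\|_\rho\le\tau^r\|\bar h_\rho\|_\rho\le\lambda^r\|\bar h_\rho\|_\rho.\tag{8}
$$

By definition, $\bar f_\rho=u+\tau^{-1}L_{\bar K}u$. The function $\bar f_\rho$ has mean zero, and so does $L_{\bar K}u$ because $\mathbb E[K_x-\mu]=0$. Hence $u$ has mean zero. Writing $m=\mathbb E[u(x)K_x]\in\mathcal H_K$, we get $L_{\bar K}u(x)=\langle K_x-\mu,m\rangle_K$, which is $m(x)$ minus a constant.

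Consequently, with $\mathbf u=(u(x_i))_{i=0}^N$, we have almost surely $\mathbf f=\mathbf u+t^{-1}S(nm)+c\mathbf 1$ for some constant $c$. The operator $(G+tI)^{-1}T$ has squared norm $\|G(G+tI)^{-2}\|\le\frac1{4t}$. So (6) yields

$$
\|R\mathbf f\|_2\le\|\mathbf u\|_2+\frac1{2\sqrt t}\|T^*\mathbf u-nm\|_K.\tag{9}
$$

Now

$$
T^*\mathbf u-nm=\sum_{i=0}^N\big(u(x_i)K_{x_i}-m\big)-\Big(\sum_{i=0}^Nu(x_i)\Big)\Big(\frac1n\sum_{j=0}^NK_{x_j}\Big).
$$

Both sums over $i$ have independent terms of mean zero, and the average over $j$ has norm at most $\kappa$. Each of the two terms on the right therefore has expected squared norm at most $n\kappa^2\|u\|_\rho^2$. Also $\mathbb E\|\mathbf u\|_2^2=n\|u\|_\rho^2$. Minkowski's inequality in (9) gives

$$
\big(\mathbb E\|R\mathbf f\|_2^2\big)^{1/2}\le\sqrt n\,\Big(1+\frac\kappa{\sqrt t}\Big)\|u\|_\rho,
$$

and (8) finishes the proof. □

### 4.2 Bounding the variance

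The next lemma is a centered version of the trace bound in the proof of [8, Lemma 2]. The standard device of passing to diagonal entries lets us use scalar concavity only.

**Lemma 4.2.** *We have $\mathbb E\operatorname{Tr}(I-R)\le1+\mathcal N(\lambda)$.*

*Proof.* Let $\{\phi_k\}$ be an orthonormal basis of $\mathcal H_K$ with $L_K\phi_k=\sigma_k\phi_k$. Then $\|\phi_k\|_\rho^2=\langle L_K\phi_k,\phi_k\rangle_K=\sigma_k$. Note that $I-R=\frac1n\mathbf 1\mathbf 1^\top+G(G+tI)^{-1}$, and that $G=TT^*$ has the same nonzero eigenvalues as $T^*T$. By (7),

$$
\operatorname{Tr}(I-R)=1+\sum_k\Big(1-t\big\langle(T^*T+tI)^{-1}\phi_k,\phi_k\big\rangle_K\Big)\le1+\sum_k\frac{\|T\phi_k\|_2^2}{\|T\phi_k\|_2^2+t}.
$$

Here $\|T\phi_k\|_2^2$ is the sum of squared deviations of $\phi_k(x_0),\dots,\phi_k(x_N)$ from their average. Its expectation is $N\operatorname{Var}(\phi_k(x))\le N\sigma_k$. The function $z\mapsto z/(z+t)$ is increasing and concave on $[0,\infty)$. By Jensen's inequality, the $k$th term of the last sum has expectation at most $N\sigma_k/(N\sigma_k+t)=\sigma_k/(\sigma_k+\lambda)$. These numbers sum to $\mathcal N(\lambda)$. □

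### 4.3 Bounding the total error

*Proof of Theorem 2.2.* Let $\varepsilon_i=y_i-f_\rho(x_i)$ for $1\le i\le N$. The vector in Lemma 3.1 is $\mathbf v=\mathbf f+(g(x_0)-f_\rho(x_0),\varepsilon_1,\dots,\varepsilon_N)^\top$, so $(R\mathbf v)_0=0$ reads

$$
R_{00}\big(f_\rho(x_0)-g(x_0)\big)=(R\mathbf f)_0+\sum_{i=1}^NR_{0i}\,\varepsilon_i.\tag{10}
$$

Given $x_0,\dots,x_N$, the $\varepsilon_i$ are independent, with mean zero and variance at most $M^2$. Since $R^2\preceq R$,

$$
\sum_{i=1}^NR_{0i}^2=(R^2)_{00}-R_{00}^2\le R_{00}(1-R_{00}).
$$

Divide (10) by $R_{00}\ge1/\beta$, square, and take the conditional expectation. This gives

$$
\mathbb E\big[(g(x_0)-f_\rho(x_0))^2\,\big|\,x_0,\dots,x_N\big]\le\beta^2(R\mathbf f)_0^2+\beta M^2(1-R_{00}).
$$

The points $x_0,\dots,x_N$ are i.i.d., and permuting them permutes the entries of $R\mathbf f$ and the diagonal entries of $R$. So, in expectation, the index $0$ on the right may be replaced by the average over all $n$ indices:

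$$
\mathbb E\|g-f_\rho\|_\rho^2=\mathbb E(g(x_0)-f_\rho(x_0))^2\le\frac{\beta^2}n\,\mathbb E\|R\mathbf f\|_2^2+\frac{\beta M^2}n\,\mathbb E\operatorname{Tr}(I-R).
$$

Lemmas 4.1 and 4.2 now give (5).

To obtain the rates, let $\lambda=N^{-1/\theta}$ with $\theta\ge\max\{1,2r+s\}$. Then $\lambda\le1$ and $N\lambda\ge1$, so $\beta\le2+4\kappa^2$. By (4),

$$
\frac{1+\mathcal N(\lambda)}{N+1}\le\frac{2C_0\lambda^{-s}}N=2C_0\lambda^{\theta-s}\le2C_0\lambda^{2r}.
$$

Substituting in (5) and using $\sqrt{2\beta}\le2+4\kappa^2$, we obtain

$$
\mathbb E\|g-f_\rho\|_\rho\le\big(\mathbb E\|g-f_\rho\|_\rho^2\big)^{1/2}\le C^*\lambda^r=C^*N^{-r/\theta}.
$$

For $r\ge\frac12$ the choice $\theta=2r+s$ is admissible and gives (i). For $r<\frac12$ the choice $\theta=1+s$ is admissible and gives (ii). □

## 5 Conclusions and discussions

We have derived the learning rates of [12] directly from the normal equations of KRR with offset. Once the test point is centered together with the training points, the offset enters only through the projection $\Pi$, which commutes with permutations. No case distinction at $r=\frac12$ arises, because Lemma 4.1 uses the source condition only through the $L^2_{\rho_X}$ estimate (8).

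The bound $|y|\le M$ served only to control the noise. The theorem therefore remains true when $\mathbb E[y^2]<\infty$ and $\operatorname{Var}(y|x)\le M^2$ almost surely. Like the theorem of [12], ours is a statement in expectation. The symmetry argument does not by itself give exponential tail bounds.
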